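# Worst Cases for the Recursive Parity-Game Algorithm under Random and Perturbed Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

The McNaughton–Zielonka Recursive algorithm has worst cases that withstand memoization, SCC decomposition, and dominion decomposition. We ask whether a worst case can also withstand noise in its priorities. We study the algorithm in the form that omits its second call when the opponent attracts nothing. On *every* arena with $n$ positions, if the priorities are drawn independently from $d$ values and no value has probability above $1/\sigma$, the expected number of calls is at most $2n\,e^{4\sqrt{nd/\sigma}}$. The bound persists when the three techniques are added, provided that they are scheduled independently of the priorities. In particular, uniformly random priorities lead to $2^{O(\sqrt n)}$ expected calls on every arena.

We match the exponent up to a constant factor in two settings: uniform priorities from at least $\sqrt n$ values, and additive noise of width $\sigma\ge2$ with $\max\{3\sigma,n/\sigma\}\le d\le n\sigma$. Both lower bounds resist memoization, SCC decomposition, and the removal of dominions of any fixed size. The omission of the second call is essential: without it, uniformly random priorities can lead to $2^{\Omega(n)}$ expected calls.

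## 1 Introduction

In a *parity game*, two players move a token forever along a finite directed graph, called the arena. Each position carries a natural number, its priority, and the parity of the largest priority seen infinitely often names the winner. These games underlie model checking for the modal $\mu$-calculus and much of reactive synthesis. They can be solved in quasi-polynomial time [3], and recent preprints give polynomial algorithms of high degree (see [5] and its references). In practice, one of the best solvers is still the *Recursive algorithm* of McNaughton and Zielonka [16, 19, 9].

That algorithm is exponential in the worst case, as shown by Friedmann [7] and sharpened by Gazda and Willemse [11], although Parys [18] found a quasi-polynomial modification. Benerecetti, Dell'Erba, and Mogavero [2] studied how robust a worst case can be. Their *core family* forces $2^{\Omega(n)}$ distinct subgames, so that memoization does not help. An extension of it gives a $2^{\Omega(\sqrt n)}$ bound against decomposition into strongly connected components (SCCs) and the dominion decomposition of [12] as well. Van Dijk's Two Counters games [6] are hard for several further attractor-based solvers.

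The core extensions of [2] leave much freedom in the graph, but they keep every priority of the core fixed. This suggests a different test of robustness: *can the difficulty reside in the arena, so that it survives when the priorities are perturbed, or even redrawn at random?*

We show that exponential difficulty cannot survive redrawing, and we determine how much does. Our results concern the algorithm as presented in [2], which omits the second call when the opponent attracts nothing, an optimization due to Liu, Duan, and Tian [14]. Suppose that the priorities are independent, range over $d$ values, and take no value with probability above $1/\sigma$. Then, on every arena, the expected number of calls is $2^{O(\sqrt{nd/\sigma})}$ (Theorem 4.1). This also holds with SCC and dominion decomposition, if their schedule does not depend on the priorities. Thus, in a family whose priorities are $O(n)$, such as the core family, noise of any width tending to infinity reduces the expected number of calls to $2^{o(n)}$.

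The exponent has the right order for additive noise of width $\sigma\ge2$ whenever $\max\{3\sigma,n/\sigma\}\le d\le n\sigma$ (Corollary 5.1). It also has the right order for uniform priorities from at least $\sqrt n$ values (Theorem 6.1). Both lower bounds hold against memoization, SCC decomposition, and the removal of dominions of any fixed size. Under additive noise, the $2^{\Omega(\sqrt n)}$ bound of [2] can even be attained against dominions of size $O(\sqrt n)$, with noise spanning a third of all priorities. Finally, without the optimization of [14], the upper bound fails (Theorem 6.2).

To our knowledge, no subexponential bound was known for the Recursive algorithm on arbitrary arenas with random priorities. Combes and Touati [4] study parity games in which the graph is random too. Smoothed polynomial bounds for discounted and mean-payoff games [15, 1] concern other algorithms, and they perturb rewards, on whose scale the usual encoding of priorities is exponential.

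When the priorities are a random permutation, our bound is $2n\sum_r\binom nr/r!$. This sum, the expected number of increasing subsequences of a random permutation, also arises in the analysis of the Random-Facet rule on cubes [10]. That analysis relies on fresh randomness at each call. Here all calls share the same priorities, a dependence that obstructs the analysis of the one-permutation variant of Random-Facet [8]. We instead reconstruct a branch of the recursion from only part of the random input, a device familiar from smoothed analysis [17].

## 2 Parity Games

An *arena* is a finite directed graph in which every vertex has a successor. Its vertices, or *positions*, are partitioned between players $0$ and $1$, and its edges are *moves*. We write $n$ for the number of positions and $\bar\wp$ for the opponent of player $\wp$. A *parity game* is an arena with a function $\mathsf{pr}$ from positions to $\mathbb N$. The owner of the current position chooses the next move. Player $\wp$ wins a play if the largest priority occurring infinitely often is congruent to $\wp$ modulo $2$.

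A *subgame* is a set $H$ of positions, each having a successor in $H$. Plays in $H$ use only moves within $H$. For $V\subseteq H$, the set $\mathsf{pre}^\wp_H(V)$ consists of the positions from which $\wp$ can force the next position to be in $V$. The *attractor* $\mathsf{atr}^\wp_H(V)$ consists of those from which $\wp$ can force a visit to $V$ in zero or more moves. Its complement in $H$ is a subgame.

A *$\wp$-dominion* of $H$ is a non-empty set $D\subseteq H$ from which $\wp$ can win in $H$ while keeping the play in $D$. The winning region of $\wp$ in $H$ is $\mathrm{Wn}^\wp_H$. We use three standard facts [19, 12].

- **(F1)** Given the arena and $H$, whether $D$ is a $\wp$-dominion of $H$ depends only on the priorities in $D$.
- **(F2)** The two winning regions partition $H$. The region $\mathrm{Wn}^\wp_H$ contains every $\wp$-dominion, is itself a $\wp$-dominion if non-empty, and equals its own $\wp$-attractor.
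- **(F3)** If $\bar\wp$ can keep every play starting in $Q\subseteq H$ inside $Q$, then the $\wp$-attractor of a set disjoint from $Q$ is disjoint from $Q$.

The *$\sigma$-perturbation* of a game adds to each priority an independent uniform element of $\{0,\dots,\sigma-1\}$. It may change both the order and the parities of the priorities, and hence the winners.

## 3 The Recursive Algorithm

On a non-empty subgame $H$, the algorithm [2, Algorithm 1] performs the following **recursive step**.

1. Let $p$ be the top priority in $H$ and $\wp=p\bmod2$. Let $A$ be the $\wp$-attractor in $H$ of the positions of priority $p$.
2. Solve the *left subgame* $H_{\mathtt L}=H\setminus A$, and let $W=\mathrm{Wn}^{\bar\wp}_{H_{\mathtt L}}$.
3. If $\mathsf{pre}^{\bar\wp}_H(W)\subseteq W$, then $\bar\wp$ wins exactly $W$.
4. Otherwise, solve the *right subgame* $H_{\mathtt R}=H\setminus\mathsf{atr}^{\bar\wp}_H(W)$. Player $\wp$ wins exactly $\mathrm{Wn}^\wp_{H_{\mathtt R}}$.

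The test in Line 3 lets us charge each right call to a position of top priority.

**Lemma 3.1.** *In a recursive step, the following hold.*

1. *The $\bar\wp$-dominions of $H_{\mathtt L}$ are exactly the $\bar\wp$-dominions of $H$ with no position of priority $p$.*
2. *If Line 4 is executed, then $H\setminus H_{\mathtt R}$ contains a position of priority $p$.*

*Proof.* Player $\wp$ has no move from $H_{\mathtt L}$ to $A$, so a $\bar\wp$-dominion of $H_{\mathtt L}$ is one of $H$. Conversely, a $\bar\wp$-dominion of $H$ without priority $p$ avoids $A$ by (F3), and its strategy works in $H_{\mathtt L}$.

For Item 2, take $v\in\mathsf{pre}^{\bar\wp}_H(W)\setminus W$, so that $v\notin H_{\mathtt R}$. If $v$ were in $H_{\mathtt L}$, it would be won there by $\bar\wp$ and would belong to $W$. Hence $v\in A$. If its priority were not $p$, player $\wp$ could force the next position into $A$, which is disjoint from $W$. This contradicts the choice of $v$. ∎

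The two decomposition techniques considered in [2] add two further kinds of step.

- A **dominion step** takes a $\wp$-dominion $D$ of $H$, awards its $\wp$-attractor to $\wp$, and solves the rest of $H$.
- An **SCC step** takes a bottom SCC $B\ne H$ of $H$, that is, an SCC that no move of $H$ leaves. It solves $B$, awards $\mathsf{atr}^\wp_H(\mathrm{Wn}^\wp_B)$ to each player $\wp$, and solves the rest of $H$.

The next definition describes how the steps may be combined.

**Definition 3.1 (Schedule).** A *schedule* for an arena assigns to every non-empty subgame $H$ a possibly empty list of subsets of $H$, called *candidates*, and optionally a bottom SCC different from $H$. It does not depend on the priorities. Its *width* is the largest size of a candidate, or $0$ if there are none.

On input $H$, the algorithm performs a dominion step with the first candidate that is a dominion. If there is none, it performs an SCC step with the assigned component. If no component is assigned, it performs a recursive step.

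The empty schedule gives the plain algorithm. Assigning a component whenever possible gives SCC decomposition. Listing all sets of size at most $\lceil\sqrt{2|H|}\rceil$ gives the dominion search of [12].

Given a game and a schedule, the *recursion tree* has one node for each call on a non-empty subgame. We write $N$ for its number of nodes and $N^*\le N$ for the number of distinct subgames labeling them. With memoization, exactly $N^*$ of these calls are expanded. We prove upper bounds on $N$ and lower bounds on $N^*$, so all bounds hold with or without memoization. We count calls only. Under the plain and the usual SCC schedules, each call takes polynomial time, while a search for dominions has its own cost.

## 4 Recursion Trees under Noise

Fix an arena and a schedule. A path in the recursion tree *turns left* or *turns right* when it passes from a recursive step to its left or right subgame. We classify the nodes by the priorities at which the right turns occur.

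**Definition 4.1 (Signature and Witnesses).** Suppose that the path from the root to a node turns right $r$ times. The *signature* of the node is the non-increasing sequence $t=(t_1,\dots,t_r)$ of top priorities at these turns. A *witness* of the $i$-th turn is a position $v_i$ of priority $t_i$ that this turn removes. A priority function *realizes* $(t,U)$ if its recursion tree has a node with signature $t$ and a choice of witnesses with $U=\{v_1,\dots,v_r\}$.

Witnesses exist by Lemma 3.1. They are distinct, since each is removed at its own turn. We first observe that counting nodes reduces to counting signatures.

**Lemma 4.1.** *In any game, at most $2n$ nodes share a signature.*

*Proof.* Consider the subtree formed by the nodes with signature $t$ and their ancestors. Take a recursive step in it, with signature $t'$ and top priority $p$. All signatures in its right subtree begin with $(t',p)$. None in its left subtree does, since only priorities below $p$ remain there. So at most one of its children lies in our subtree.

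Hence the subtree branches only at SCC steps, whose two children are disjoint. Every child is also a proper subset of its parent. The labels are therefore distinct non-empty sets, any two of which are nested or disjoint. Such a family has at most $2n-1$ members. ∎

The next lemma is the main step. Although the algorithm inspects the priorities of the witnesses in calls off the path, the sets removed along the path can be recovered without knowing which witness has which priority. These sets then dictate the order of the witnesses.

**Lemma 4.2.** *If $\mathsf{pr}$ and $\mathsf{pr}'$ both realize $(t,U)$ and agree outside $U$, then $\mathsf{pr}=\mathsf{pr}'$.*

*Proof.* Let $r=|U|$, and assume $r\ge1$. Take the two realizing paths, cut just after their last right turns, with witnesses $v_1,\dots,v_r$ and $v'_1,\dots,v'_r$. Each witness is present until its own turn. Hence, on either path:

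> $(*)$ A right turn removes exactly one element of $U$, its witness. Every other step removes none.

We show by induction that the paths make the same steps through the same subgames. Suppose that both have reached $H$ after $i<r$ right turns. Then $H\cap U\ne\emptyset$.

*Dominion steps.* Suppose that one path, say the first, makes a dominion step with $D$. By $(*)$, $D$ avoids $U$. By (F1), it is a dominion of the same player under $\mathsf{pr}'$. So the second path makes a dominion step too, with a candidate $D'$ no later in the list than $D$. By symmetry, $D$ is no later than $D'$. Thus $D=D'$, and the next subgames agree.

If neither path makes a dominion step, the schedule prescribes the same kind of step for both.

*SCC steps.* Let $B$ be the assigned component. The non-empty set $H\cap U$ survives the step, and the second child is disjoint from $B$. So each path enters $B$ if and only if $B$ meets $U$. If $B$ avoids $U$, the priority functions agree on $B$. They then give the same winning regions in $B$, and the same second child.

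*Recursive steps.* Let $q$ be the largest priority in $H\setminus U$, or $-1$ if this set is empty. It is the same for both functions. If a path turns right, the top priority is $t_{i+1}$, so $t_{i+1}\ge q$. If it turns left, it removes all positions of top priority, and by $(*)$ none of them is in $U$. The top priority is then $q$, and it exceeds the priority $t_{i+1}$ of the next witness. Consequently, both paths turn right if $t_{i+1}\ge q$, and both turn left otherwise.

If they turn left, both remove the same attractor, that of the positions of priority $q$ in $H\setminus U$.

If they turn right, put $p=t_{i+1}$ and $\wp=p\bmod2$. Let $W$ and $W'$ be the sets computed in Line 2, which are non-empty because Line 4 is reached. By Lemma 3.1, under $\mathsf{pr}$ the set $W$ is a $\bar\wp$-dominion of $H$ without priority $p$. It is removed and does not contain the witness $v_{i+1}$, so $(*)$ gives $W\cap U=\emptyset$. Therefore $W$ is also a $\bar\wp$-dominion of $H$ without priority $p$ under $\mathsf{pr}'$. Lemma 3.1 and (F2) yield $W\subseteq W'$. By symmetry $W=W'$, and the right subgames agree.

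This completes the induction. By $(*)$, both $v_i$ and $v'_i$ are the unique element of $U$ removed by the $i$-th right turn. So $v_i=v_i'$, and both functions give this position priority $t_i$. ∎

A long signature thus requires many positions to receive precisely prescribed priorities, which is unlikely.

**Theorem 4.1 (Upper Bound under Noise).** *Fix any arena with $n$ positions and any schedule.*

1. *Suppose that the priorities are independent, lie in a set of $d$ values, and satisfy $\Pr[\mathsf{pr}(v)=p]\le1/\sigma$ for all $v$ and $p$. Then*
$$\mathbb E[N]\le2n\,e^{4\sqrt{nd/\sigma}}.$$
2. *Suppose that the priority function is a uniformly random bijection onto a fixed set of $n$ numbers. Then*
$$\mathbb E[N]\le2n\sum_{r=0}^n\binom nr\frac1{r!}\le2n\,e^{2\sqrt n}.$$
*Moreover, for each fixed $\varepsilon>0$, the probability that $N\ge2^{\varepsilon n}$ is $n^{-\Omega(n)}$.*

*Proof.* For Item 1, put $m=n/\sigma$. Fix a sequence $t$ of length $r$ and a set $U$ of $r$ positions. Given the priorities outside $U$, Lemma 4.2 leaves at most one assignment on $U$ that realizes $(t,U)$. That assignment has probability at most $\sigma^{-r}$. Summing over $U$, the sequence $t$ occurs as a signature with probability at most $\binom nr\sigma^{-r}\le m^r/r!$.

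There are $\binom{d+r-1}r$ non-increasing sequences of length $r$. By Lemma 4.1,
$$\mathbb E[N]\le2nZ,\qquad Z=\sum_{r\ge0}\binom{d+r-1}r\min\Bigl\{1,\frac{m^r}{r!}\Bigr\}.$$
For $z>1$ and $0<\lambda\le1$, we have $m^r/r!\le e^{zm}z^{-r}$ and $\min\{1,y\}\le y^\lambda$. Hence
$$Z\le e^{\lambda zm}(1-z^{-\lambda})^{-d}\le\exp\Bigl(\lambda zm+\frac d{z^\lambda-1}\Bigr).$$
If $m\le d$, take $\lambda=1$ and $z=1+\sqrt{d/m}$. The exponent is $m+2\sqrt{md}\le3\sqrt{md}$. If $m>d$, take $z=e$ and $\lambda=\sqrt{d/(em)}$. Since $e^\lambda-1\ge\lambda$, the exponent is at most $2\sqrt{emd}\le4\sqrt{md}$.

For Item 2, signatures are strictly decreasing, so there are $\binom nr$ possible ones of length $r$. A bijection realizing $(t,U)$ maps the complement of $U$ onto the values outside $t$. By Lemma 4.2, it is determined by this restriction. So $t$ occurs with probability at most $\binom nr(n-r)!/n!=1/r!$. The bound on the expectation follows from Lemma 4.1 and
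$$\sum_r\binom nr\frac1{r!}\le\sum_r\Bigl(\frac{n^{r/2}}{r!}\Bigr)^2\le e^{2\sqrt n}.$$

Finally, choose $\gamma>0$ so small that $r=\lceil\gamma n\rceil$ satisfies $2n\sum_{i<r}\binom ni<2^{\varepsilon n}$ for large $n$. If $N\ge2^{\varepsilon n}$, some signature has length at least $r$, and its prefix of length $r$ is a signature too. This has probability at most $2^n/r!=n^{-\Omega(n)}$. ∎

**Corollary 4.1 (Fragility of Exponential Worst Cases).** *Under any schedule, independent uniform priorities from any finite set give $\mathbb E[N]\le2n\,e^{4\sqrt n}$. The $\sigma$-perturbation of a game with priorities in $O(n)$ gives $\mathbb E[N]=2^{O(n/\sqrt\sigma+\sqrt n)}$.*

*Proof.* Apply Item 1 with $d=\sigma$ and with $d=O(n)+\sigma$, respectively. ∎

The second statement applies to the core family of [2], whose $k$-th game has $6k+3$ positions and priorities at most $4k+1$.

## 5 Noise Resilient Games

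We now build games on which the bound is attained. Since no single gadget can be trusted to receive the intended priorities, we supply many and arrange that the faulty ones do no harm.

A gadget has a cycle $C$ with odd top priority, which player $0$ can escape only through a position $a$. Once $a$ has been removed, $C$ is a $1$-dominion. A position $b$ of even priority leading to $C$ then provokes a right call; it is a distraction in the sense of [6]. A further position $x$ disappears in the left call and survives in the right one, so it records the branch taken.

As in [2], leftover positions defeat memoization, and connections pass through positions where the opponent can send the token back. These connections keep the working gadgets in one SCC.

**Definition 5.1 (Gadget Arena).** Let $\ell\ge2$. Let $\Gamma$ be a directed acyclic graph with a root $o$, whose *leaves*, the vertices without outgoing edges, are different from $o$ and are partitioned into *groups*. The arena $\mathcal A(\Gamma,\ell)$ consists of the following.

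1. A cycle $S$ of positions $s=s_1\to\dots\to s_\ell\to s_1$, with the additional move $s_\ell\to o$.
2. The vertices $x$ of $\Gamma$, each with a move $x\to s$.
3. For every edge $(x,y)$ of $\Gamma$, a *link* position $e$, with moves $x\to e$, $e\to y$, and $e\to s$.
4. For every group $j$, a position $a_j$ and a cycle $C_j$ of positions $c_{j,1}\to\dots\to c_{j,\ell}\to c_{j,1}$, with additional moves $c_{j,1}\to a_j$, $a_j\to s$, and $c_{j,2}\to s$.
5. For every leaf $x$ in group $j$, a position $b_x$, with moves $x\to b_x\to c_{j,1}$.

Player $1$ owns the links and the positions $c_{j,2}$. Player $0$ owns all others.

Every simple cycle either contains all of $S$ or is one of the $C_j$. In particular, it has at least $\ell$ positions.

Given priorities and a threshold $\theta$, call a position *low* if its priority is below $\theta$. A vertex of $\Gamma$ is *open* if it and all its outgoing links are low. It is *accessible* if some path of $\Gamma$ from $o$ to it consists of open vertices.

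**Definition 5.2 (Chain).** A *chain* of length $k$ is a sequence of accessible leaves $x_1,\dots,x_k$ from distinct groups with the following properties, where these groups are numbered $1,\dots,k$ and $b_j=b_{x_j}$.

1. All positions of $S$ are low, and their top priority is even.
2. For each $j\le k$, all positions of $C_j$ are low, and their top priority is odd.
3. For each $j\le k$, $\mathsf{pr}(a_j)$ is odd and $\mathsf{pr}(b_j)$ is even, and
$$\mathsf{pr}(a_1)>\mathsf{pr}(b_1)>\mathsf{pr}(a_2)>\dots>\mathsf{pr}(a_k)>\mathsf{pr}(b_k)\ge\theta.$$

Nothing is required of the remaining priorities. The next lemma also permits other components in the arena, which will let us use independent copies.

**Lemma 5.1.** *Suppose that the arena of a game is the disjoint union of $\mathcal A=\mathcal A(\Gamma,\ell)$ and any other arena, and that $\mathcal A$ has a chain of length $k\ge1$. Then $N^*\ge2^k$ for every schedule of width less than $\ell$.*

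*Proof.* Fix an open path from $o$ to each $x_j$. Let $K$ consist of $S$ and all links and non-leaf vertices on these paths. Throughout the proof, $j$ ranges over $1,\dots,k$.

For $0\le i\le k$ and $I\subseteq\{1,\dots,i\}$, say that a subgame $H$ has *type* $(i,I)$ if it contains
$$P=K\cup\{x_j:j\in I\}\cup\bigcup_{j>i}\bigl(\{x_j,b_j\}\cup C_j\bigr)\cup\{a_j:j>i+1\},$$
contains no $b_j$ with $j\le i$, and contains no $x_j$ with $j\le i$ and $j\notin I$. The whole game has type $(0,\emptyset)$.

We claim that, for $i<k$, a node of type $(i,I)$ has either a child of the same type, or two children of types $(i+1,I)$ and $(i+1,I\cup\{i+1\})$. Since the tree is finite, all $2^k$ types $(k,I)$ then occur. Subgames of these types differ in which $x_j$ they contain, so the lemma follows. Let $H$ have type $(i,I)$.

*Dominion steps.* A dominion meeting $\mathcal A$ contains a cycle of $\mathcal A$, and is too large to be a candidate. So the step removes nothing from $\mathcal A$ and preserves the type.

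*SCC steps.* If the component $B$ lies outside $\mathcal A$, the second child has the same type. Otherwise, $B$ contains a cycle of $\mathcal A$. Every such cycle contains $s$ or has a move to $s$, so $s\in B$. All of $P$ is reachable from $s$ within $P$. Hence $P\subseteq B$, and $B$ has the same type.

*Recursive steps.* We need two sets in which a player can confine the play.

Player $0$ can keep the play in $P$. Indeed, every position of $P$ has a successor in $P$, and the links and positions $c_{j,2}$ in $P$ have no successor in $H\setminus P$.

Let $Q$ be obtained from $P$ by adding the links in $H$ that leave vertices in $K$, and adding $a_{i+1}$ if it is in $H$. Player $1$ can keep the play in $Q$ by always moving to $s$. Indeed, no position of player $0$ in $Q$ has a successor in $H\setminus Q$. For $x_j$ with $j\in I$, this uses $b_j\notin H$.

All positions of $Q$ other than $a_{i+1}$ and $b_{i+1}$ have priority below $\mathsf{pr}(b_{i+1})$. For the added links, this holds because the vertices in $K$ are open. Let $p\ge\mathsf{pr}(b_{i+1})$ be the top priority of $H$.

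Suppose first that $p>\mathsf{pr}(b_{i+1})$. If $p$ is odd, (F3) applied to $P$ gives $P\subseteq H_{\mathtt L}$. If $p$ is even, then $Q$ has no position of priority $p$, because $\mathsf{pr}(a_{i+1})$ is odd. So (F3) gives $Q\subseteq H_{\mathtt L}$. In both cases, $H_{\mathtt L}$ has type $(i,I)$.

Suppose now that $p=\mathsf{pr}(b_{i+1})$. Then $p$ is even and $a_{i+1}\notin H$. The attractor in Line 1 contains $b_{i+1}$ and $x_{i+1}$. The only moves into this pair from outside come from links, so player $1$ can keep the play in $Q\setminus\{x_{i+1},b_{i+1}\}$. By (F3), this set lies in $H_{\mathtt L}$, which therefore has type $(i+1,I)$.

Since $a_{i+1}\notin H$, the cycle $C_{i+1}$ is a $1$-dominion without priority $p$. By Lemma 3.1, it lies in $W$. Thus $b_{i+1}\in\mathsf{pre}^1_H(W)\setminus W$, the right call is made, and $b_{i+1}\notin H_{\mathtt R}$.

By Lemma 3.1 and (F2), this call removes only positions won by player $1$ in $H$. But player $0$ wins from all of $P\setminus(\{b_{i+1}\}\cup C_{i+1})$. She moves to $s$ from $s_\ell$ and from every vertex of $\Gamma$, and from $c_{j,1}$ to $a_j$ for $j>i+1$. Every resulting play eventually circles $S$. Hence $H_{\mathtt R}$ has type $(i+1,I\cup\{i+1\})$, and the claim is proved. ∎

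To find a long chain, we divide the priorities above the threshold into *slots*. A slot is a pair $(E,O)$ of a set of even numbers and a set of odd numbers with $E<O$, meaning that every element of $E$ is below every element of $O$.

**Lemma 5.2.** *Let $1\le u\le L/2$ be an integer. An interval of $L$ integers starting at an even number contains $u$ slots with $E_1<O_1<\dots<E_u<O_u$, each of these sets having at least $L/(8u)$ elements.*

*Proof.* Take $u$ consecutive blocks of $2w$ integers, where $w=\lfloor L/(2u)\rfloor\ge L/(4u)$. In each block, take the lowest $\lceil w/2\rceil$ even numbers and the highest $\lceil w/2\rceil$ odd numbers. ∎

A group $j$ *serves* a slot $(E,O)$ if $C_j$ is low with odd top priority, $\mathsf{pr}(a_j)\in O$, and $\mathsf{pr}(b_x)\in E$ for some accessible leaf $x$ of the group. In an increasing sequence of slots, each group serves at most one. Thus, if $S$ is low with even top priority, $k$ served slots at or above $\theta$ give a chain of length $k$.

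We shall use the following consequence of Markov's inequality, applied to the number of unserved slots:

> $(\dagger)$ If each of $M$ slots is served with probability at least $\rho$, then at least $\rho M/2$ are served with probability at least $\rho/2$.

**Theorem 5.1 (Perturbed Worst Case).** *For every $\delta\in(0,1)$ there is $\eta>0$ with the following property. For all integers $n\ge1$, $\sigma\ge2$, $d\ge3\sigma$, and $\ell\ge2$, there is a game with $n$ positions and priorities in $[0,d-\sigma]$ such that, with probability at least $1-\delta$, its $\sigma$-perturbation satisfies*
$$N^*\ge2^{\lfloor\eta\mu\rfloor},\qquad\mu=\min\Bigl\{d,\ \frac n\ell,\ \sqrt{\frac{nd}\sigma}\Bigr\},$$
*for every schedule of width less than $\ell$.*

*Proof.* We first build a game with at most $n$ positions that has a long chain with constant probability, assuming $\kappa=\lfloor\mu/24\rfloor\ge1$.

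*Parameters.* Put
$$\varphi_0=\lfloor d/(3\sigma)\rfloor\ge d/(6\sigma),\qquad u=\lceil\kappa/\varphi_0\rceil,\qquad\varphi=\lceil\kappa/u\rceil.$$
Then $\varphi\le\varphi_0$ and $\kappa\le\varphi u\le2\kappa$. Either $u=1$, or $u\le2\kappa/\varphi_0\le12\kappa\sigma/d$. In both cases $u\le\sigma/2$.

Let $\Gamma$ be a star with root $o$ and $\varphi u$ groups of $u$ leaves each. The number of positions of $\mathcal A(\Gamma,\ell)$ is
$$(\varphi u+1)(\ell+1)+3\varphi u^2\le6\kappa\ell+6\kappa u\le n.$$
Indeed, $6\kappa\ell\le n/4$. The term $6\kappa u$ is smaller than this if $u=1$, and is at most $72\kappa^2\sigma/d\le n/8$ otherwise.

*Initial priorities.* Split the groups into $\varphi$ bands of $u$ groups each. In band $\beta\in\{1,\dots,\varphi\}$, give all positions $a_j$ and $b_x$ priority $2\sigma\beta\le d-\sigma$. Give the positions of $S$ a common priority, $0$ or $1$, so that their largest possible perturbed priority is even. Do the same on each $C_j$, making that value odd. All other priorities are $0$.

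With $\theta=2\sigma$, every position other than the $a_j$ and $b_x$ is low after perturbation. In particular, all leaves are accessible.

*The chain.* The maximum of $\ell$ independent uniform elements of an integer interval has a non-decreasing probability mass function. So it has the parity of the upper endpoint with probability at least $1/2$. Each of the cycles $S$ and $C_j$ thus has the required top parity with probability at least $1/2$.

By Lemma 5.2, place $u$ slots in each interval $[2\sigma\beta,2\sigma\beta+\sigma-1]$. A given group of band $\beta$ serves a given slot of this interval with probability at least
$$\frac12\cdot\frac1{8u}\cdot\Bigl(1-\bigl(1-\tfrac1{8u}\bigr)^u\Bigr)\ge\frac1{144u}.$$
The $u$ groups of the band are independent, so the slot is served with probability at least $1-e^{-1/144}\ge1/145$. The priorities of $S$ are independent of these events. By $(\dagger)$, there is a chain of length at least $\kappa/290$ with probability at least $1/580$.

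*Amplification.* Let $\tau=\lceil580\ln(1/\delta)\rceil$ and $\eta=1/(96\cdot290\,\tau)$. If $\eta\mu<1$, any game will do. Otherwise, apply the construction with $\lfloor n/\tau\rfloor$ in place of $n$. This gives $\kappa\ge\lfloor\mu/(48\tau)\rfloor\ge\mu/(96\tau)$. Take $\tau$ disjoint copies, and add isolated self-loops of priority $0$ to reach $n$ positions. With probability at least $1-\delta$, some copy has a chain of length at least $\eta\mu$. Lemma 5.1 concludes the proof. ∎

**Corollary 5.1 (Tight Exponent under Perturbation).** *Let $\sigma\ge2$ and $\max\{3\sigma,n/\sigma\}\le d\le n\sigma$. Choose for each arena a schedule of width at most $\sqrt{n\sigma/d}$. Among games with $n$ positions and priorities in $[0,d-\sigma]$, the largest expected number of calls on the $\sigma$-perturbation is*
$$2^{\Theta(\sqrt{nd/\sigma})}$$
*as $n\to\infty$, with or without memoization.*

*Proof.* Take $\ell=\lfloor\sqrt{n\sigma/d}\rfloor+1$, so that $2\le\ell\le2\sqrt{n\sigma/d}$. Since $d\ge n/\sigma$, we have $\mu\ge\frac12\sqrt{nd/\sigma}$. Apply Theorem 5.1 with $\delta=1/2$, and Theorem 4.1. ∎

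In the same range of parameters, Theorem 5.1 gives the lower bound for every fixed width as well. With $d=3\sigma\ge\sqrt n$ and $\ell=\lceil\sqrt{2n}\rceil+1$, it gives $2^{\Omega(\sqrt n)}$ distinct subgames against SCC decomposition combined with the full dominion search of [12].

## 6 Random-Priority Resilient Arenas

The preceding games keep their connecting positions safely below the gadgets. When all priorities are uniform on the same range, this is no longer possible, and the root of a large star is almost never open. We replace the star by layered expanders of bounded out-degree, in the manner of fault-tolerant routing networks [13].

**Lemma 6.1.** *For every $h\ge1$, there is a graph $\Gamma_h$ with layers $V_0=\{o\},V_1,\dots,V_h$, where $|V_i|=2^i$, such that the following hold. Edges lead from each layer to the next, out-degrees are at most $16$, and the leaves form $V_h$. If vertices fail to be open independently, each with probability at most $2^{-12}$, then at least half of the leaves are accessible with probability at least $2/3$.*

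*Proof.* Fix $i<h$ and let $m=|V_i|$. Let every vertex of $V_i$ choose $16$ independent uniform successors in $V_{i+1}$. The probability that some set of at least half of $V_i$ has no edge to some set of at least a quarter of $V_{i+1}$ is at most
$$2^m\,2^{2m}\,(3/4)^{8m}<1.$$
We can thus fix the edges so that every set of at least half of $V_i$ has at least three quarters of $V_{i+1}$ as successors.

In a layer of size $m$, more than a quarter of the vertices fail to be open with probability at most $2^m(2^{-12})^{m/4}=4^{-m}$. These probabilities sum to at most $1/3$. Suppose that no layer fails in this way. Then $o$ is open. If at least half of $V_i$ is accessible, so is a fraction at least $3/4-1/4$ of $V_{i+1}$. The claim follows by induction. ∎

**Theorem 6.1 (Random-Priority Worst Case).** *For every $\delta\in(0,1)$ and $\ell\ge2$ there is $\eta>0$ with the following property. For every $n$, there is an arena with $n$ positions such that, for every $d\ge\sqrt n$, independent uniform priorities from $\{0,\dots,d-1\}$ give, with probability at least $1-\delta$,*
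$$N^*\ge2^{\lfloor\eta\sqrt n\rfloor}$$
*for every schedule of width less than $\ell$.*

*Proof.* By decreasing $\eta$, we may assume that $n$ is large in terms of $\delta$ and $\ell$. Consider $\mathcal A(\Gamma_h,\ell)$, where each of the $g=2^h$ leaves forms its own group. It has at most $(2\ell+20)g$ positions. We analyze one copy, for large $g\le n$.

Let $\varepsilon=2^{-17}$, and choose an even $\theta$ with $\varepsilon d/2\le d-\theta\le\varepsilon d$. A vertex fails to be open with probability at most $17\varepsilon<2^{-12}$. These events concern disjoint sets of positions and are independent. By Lemma 6.1, at least $g/2$ leaves are accessible with probability at least $2/3$. Condition on priorities of the vertices and links for which this happens.

Every other position is low and has a prescribed parity with probability $\theta/(2d)\ge1/3$. So each of the cycles $S$ and $C_j$ is low and has the required top parity with probability at least $3^{-\ell}$.

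Let $u=\lfloor\varepsilon\sqrt g/4\rfloor$. Since $d\ge\sqrt g$, we have $u\le(d-\theta)/2$. Lemma 5.2 gives $u$ slots in $[\theta,d-1]$. A uniform priority falls in any specified one of their $2u$ sets with probability at least $\varepsilon/(16u)\ge1/(4\sqrt g)$. The group of an accessible leaf therefore serves a given slot with probability at least $3^{-\ell}/(16g)$, independently of the other groups. Each slot is thus served with probability at least
$$\rho=1-\exp(-3^{-\ell}/32).$$
By $(\dagger)$, the copy has a chain of length at least $\rho u/2$ with probability at least $\pi=\frac23\cdot3^{-\ell}\cdot\frac\rho2$. This number depends only on $\ell$.

Take $\tau=\lceil\pi^{-1}\ln(1/\delta)\rceil$ disjoint copies, with $g$ the largest power of two such that $\tau(2\ell+20)g\le n$. Add isolated self-loops to reach $n$ positions. This arena does not depend on $d$. With probability at least $1-\delta$, one copy has a chain of length $\Omega(\sqrt n)$, and Lemma 5.1 applies. ∎

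With Corollary 4.1, this shows that the hardest arena for uniform priorities from $d\ge\sqrt n$ consecutive values needs $2^{\Theta(\sqrt n)}$ expected calls, under schedules of any fixed width.

The order of the exponent in Item 2 of Theorem 4.1 is optimal too. For $d=n^3$, the priorities are distinct with probability $1-o(1)$, and given their set of values they form a uniform bijection. By averaging, the lower bound holds with constant probability for some fixed set of $n$ values.

It remains to show that the test in Line 3 cannot be dropped. A common formulation of the algorithm makes the right call whenever $W\ne\emptyset$. It computes the same winning regions, but its right turns need not have witnesses.

**Theorem 6.2 (Necessity of the Test).** *For every $n=4m$, there is an arena with $n$ positions on which the plain algorithm, modified to make the right call whenever $W\ne\emptyset$, makes $2^{\Omega(n)}$ expected calls under independent uniform priorities from $\{0,\dots,n-1\}$.*

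*Proof.* Take $m$ disjoint triples with moves $c\to c$, $c\to a$, $a\to e$, and $e\to e$, and $m$ isolated self-loops $f$. Player $0$ owns every position.

Call an even number $t\in[2m,4m-2]$ *good* if some isolated loop has priority $t$ and some triple has $\mathsf{pr}(a)=t+1$, with $\mathsf{pr}(c)<2m$ odd and $\mathsf{pr}(e)<2m$ even. Each of these $m$ numbers is good with probability at least $(1-e^{-1/4})(1-e^{-1/64})$. Let $t_1>\dots>t_k$ be the good numbers, with corresponding positions $c_j,a_j,e_j,f_j$. Then $\mathbb E[k]=\Omega(n)$.

Say that a subgame has *rank* $i$ if it contains $c_j,e_j,f_j$ for all $j>i$, and $a_j$ for all $j>i+1$. The whole game has rank $0$. Let $H$ have rank $i<k$ and top priority $p\ge t_{i+1}$.

If $p>t_{i+1}$, the only position of priority $p$ that these triples and loops can contain is $a_{i+1}$. Its priority is odd, and player $1$ attracts nothing else to it. So the left subgame has rank $i$.

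If $p=t_{i+1}$, then $a_{i+1}\notin H$, and $\{c_{i+1}\}$ is a $1$-dominion without priority $p$. Hence $W\ne\emptyset$, and both calls are made. The later triples and loops are components won by player $0$, with priorities below $p$. They survive in both calls, as does $e_{i+1}$. So both subgames are non-empty and have rank $i+1$.

There are therefore at least $2^k$ calls. By Jensen's inequality, their expected number is at least $2^{\mathbb E[k]}=2^{\Omega(n)}$. ∎

We have not determined the exact order of the exponent when $d<n/\sigma$. Nor do we know whether Theorem 6.1 extends to schedules of width about $\sqrt n$.
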